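# Efficiency Bounds under Unobserved Spillovers in Covariate-Adaptive Randomizations with Imperfect Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how precisely a local average treatment effect can be estimated when take-up and outcomes depend on other subjects' assignments through an unobserved network. Outcomes are bounded, covariates are grouped into finitely many cells, and assignment is exchangeable within cells. The target is the average effect for the compliers at the realized assignment, who form a nonvanishing share of the sample. We show that the Wald estimator with a saturated regression adjustment, which ignores the spillovers, attains the exact local asymptotic efficiency bound for mean squared error. This holds at every population in which the mean total influence of peers on a subject is $o(\sqrt n)$. On a possibly coarser error scale, it holds whenever that influence is $o(n)$. No sampling model or normal limit is needed. For monotone spillovers in take-up and randomized treatment shares, we also compute the local minimax bound around a threshold model. It equals the no-spillover bound plus an explicit term, determined by the treatment effects of subjects on the verge of following their peers.

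## 1 Introduction

Economic experiments commonly use covariate-adaptive randomization (CAR), and their subjects often do not comply with the assignment. Jiang, Linton, Tang and Zhang (2022), henceforth JLTZ, derive the semiparametric efficiency bound for the local average treatment effect (LATE) in this setting. They show that the bound is common to all CARs with given target shares, and that a flexible regression adjustment attains it.

That theory assumes each subject responds only to her own assignment. In the application of JLTZ, however, rural households decide whether to open a bank account (Dupas et al., 2018), and such decisions may well depend on which neighbors received a voucher. Researchers rarely know who influences whom. Sävje, Aronow and Hudgens (2021) show that standard estimators can remain consistent under unknown interference, but consistency leaves the questions of JLTZ open. Is there an efficiency bound when observations are dependent in an unknown way and the estimator may have no normal limit? Does regression adjustment attain it, or can an estimator built for spillovers do better? How much precision is lost?

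We answer these questions for bounded outcomes, finitely many covariate cells, and a complier share bounded away from zero. The target is the LATE at the realized assignment. Spillovers are measured by a number $K_n$, the expected total influence of the other assignments on an average subject.

Our main result, Theorem 4.1, is that the saturated regression-adjusted estimator is exactly efficient, population by population. Take a population and give a competing estimator all of its potential outcomes, including the network. Then shuffle the labels within cells and add an arbitrarily small random perturbation. At any scale $1/r_n$ that bounds the root mean squared errors of the reduced form and first stage and satisfies $r_nK_n=o(n)$, the competitor cannot have a smaller asymptotic mean squared error. The last condition cannot be weakened to $r_nK_n=O(n)$. The theorem covers every design that is exchangeable within cells and keeps the treated shares away from zero and one. It allows dense networks, responses that are not monotone, and spillovers in both take-up and outcomes.

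We then evaluate the bound. For networks of bounded degree and converging treatment shares, it is the usual variance plus a term from pairs of subjects who influence each other (Theorem 3.3). The data cannot reveal this term (Theorem 4.2). We therefore compute its least favorable value when spillovers act monotonically on take-up, behavior is close to a threshold model, and treatment shares are drawn uniformly from intervals (Theorem 5.1). The result is a closed-form minimax bound that involves no network quantity.

Our work is related to two lines of research. Efficiency bounds without interference are due to Hahn (1998) and Frölich (2007), and, for dependent assignments, to Armstrong (2022), JLTZ and Bai et al. (2023). Under interference, Sävje et al. (2021) and Karwa, Airoldi and Rubin (2026) give rates for standard estimators, Chin (2018) and Li and Wager (2022) give limit theorems, and Choi (2017) exploits monotonicity. Imai, Jiang and Malani (2021) and Hoshino and Yanagi (2023) treat noncompliance with observed groups or networks. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study minimax rates for other estimands. To our knowledge, this literature contains no exact efficiency bound for an unobserved network.

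The proofs borrow several ideas. The local criterion follows Hájek (1972), and the reduction of unlabeled data to a table of counts follows Hartley and Rao (1968). Our covariance bound uses Stein's exchangeable pairs as in Chatterjee (2007). The new step replaces the likelihood expansion, which is unavailable here. We show that a small fraction of subjects with unknown behavior hides everything in the data except aggregate features, and that the estimation error is orthogonal to all such features.

## 2 Setting and Examples

### 2.1 Setup

Subject $i\in[n]$ has a stratum $S_i$ in a finite set $\mathcal S$ and covariates $X_i$. Fix a finite partition $\mathcal C$ of the range of $(S,X)$ that refines the strata, and let $C_i$ be the *cell* of subject $i$. Under an assignment vector $a\in\{0,1\}^n$, her take-up is $D_i(a)\in\{0,1\}$ and her outcome is $Y_i(a)\in[0,1]$. A *population* $\mathcal P_n$ is the nonrandom list of these covariates and functions. The researcher draws an assignment $A$ and observes $\{S_i,X_i,A_i,D_i(A),Y_i(A)\}_{i\in[n]}$.

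For $b\in\{0,1\}$, write $D_i^b(a)=D_i(b,a_{-i})$ and $Y_i^b(a)=Y_i(b,a_{-i})$. Functions with no argument are evaluated at $A$. Define
$$
H=\frac1n\sum_i(D_i^1-D_i^0),\qquad G=\frac1n\sum_i(Y_i^1-Y_i^0),\qquad \tau=\frac GH .
$$
Ratios with a zero denominator are set to zero. Let $n(c)$ be the size of cell $c$ and $n_b(c)$ the number of its subjects with $A_i=b$. Put $\hat\pi(c)=n_1(c)/n(c)$ and $T=(n_1(c))_{c\in\mathcal C}$.

**Assumption 1.** There is $\epsilon_0>0$ such that the following hold.

(i) $D_i^1(a)\ge D_i^0(a)$, and $Y_i^1(a)=Y_i^0(a)$ whenever $D_i^1(a)=D_i^0(a)$.

(ii) $n(c)\ge\epsilon_0n$ for every cell.

(iii) The law of $A$ depends on the population only through the cells and is invariant under permutations within cells. The event $\mathcal E=\{\epsilon_0\le\hat\pi(c)\le1-\epsilon_0\text{ for all }c\}$ has probability tending to one.

(iv) $\mathbb P(H\ge\epsilon_0)\to1$.

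Part (i) rules out defiers and imposes the exclusion restriction in the form used by Hoshino and Yanagi (2023). Thus $\tau$ is the average effect of own assignment among the subjects who comply, holding the other assignments fixed. It is the complier version of the assignment-conditional effect of Sävje et al. (2021). Without spillovers it is the sample LATE.

Part (iii) holds for simple random sampling (SRS) and stratified block randomization (SBR). It holds for the two biased-coin designs in JLTZ when subjects arrive in uniformly random order. It also allows treatment shares that remain random in the limit.

For a function $f$ on $\{0,1\}^n$, let $\Delta_jf(a)=f(1,a_{-j})-f(0,a_{-j})$. The influence of peers is measured by
$$
K(a)=\frac1n\sum_{i}\sum_{j\ne i}\sum_{b=0,1}\Big(|\Delta_jD_i^b(a)|+|\Delta_jY_i^b(a)|\Big),\qquad K_n=\mathbb EK(A).
$$

### 2.2 Examples

Let $d_i$ be the number of other assignments on which subject $i$'s responses depend, and let $\bar d$ be the average of the $d_i$.

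**Example 1 (arbitrary responses).** Under any design, $K_n\le4\bar d$.

**Example 2 (signed peer effects).** Suppose each $D_i^b$ and $Y_i^b$ is monotone in each coordinate, in a direction that may vary with the coordinate. Use SRS with probabilities $p_j$ bounded away from zero and one. For such a function $f$,
$$
\sum_j\mathbb E|\Delta_jf|=\mathbb E\Big[f\sum_j\pm\frac{A_j-p_j}{p_j(1-p_j)}\Big]=O(\sqrt{d_i})
$$
by the Cauchy–Schwarz inequality, where $j$ ranges over the relevant coordinates. This is a standard bound on total influence (O'Donnell, 2014). Hence $K_n=O(\sqrt n)$ for every network, and $K_n=o(\sqrt n)$ whenever $\bar d=o(n)$.

## 3 The Estimator and its Asymptotic Properties

Let $\bar Y_{b,c}$ and $\bar D_{b,c}$ be the observed means in arm $b$ of cell $c$. Define
$$
\hat G=\sum_c\frac{n(c)}n(\bar Y_{1,c}-\bar Y_{0,c}),\qquad \hat H=\sum_c\frac{n(c)}n(\bar D_{1,c}-\bar D_{0,c}),\qquad\hat\tau=\frac{\hat G}{\hat H}.
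$$
This is the doubly robust estimator of JLTZ with cell indicators as regressors. Set
$$
\rho_n^2=\frac1n+\mathbb E\Big[\big\{(\hat G-G)^2+(\hat H-H)^2\big\}1_{\mathcal E}\Big].
$$

**Theorem 3.1.** *Under Assumption 1, $\rho_n^2=O((1+K_n)/n)$. If $K_n=o(n)$, then $\hat\tau-\tau=O_p(\rho_n)=o_p(1)$.*

We compare estimators at the following scale.

**Assumption 2.** $r_n\to\infty$, $r_n\rho_n=O(1)$, and $r_nK_n=o(n)$.

By Theorem 3.1, two choices are always available:

- If $K_n=o(\sqrt n)$, we may use the population's own rate $r_n=1/\rho_n$.
- If only $K_n=o(n)$, we may use $r_n=\sqrt{n/(1+K_n)}$.

Under Assumption 2, $e_n=r_n(\hat\tau-\tau)$ is tight. Its limit laws have finite variance, but we do not require them to be normal.

Next consider other adjustments $\hat\mu^Y(b,c)$ and $\hat\mu^D(b,c)$. With $\hat\pi(s)$ the treated share of stratum $s$, the general estimator of JLTZ is $\hat\tau_\mu=\hat G_\mu/\hat H_\mu$, where
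$$
\hat G_\mu=\frac1n\sum_i\Big[\frac{A_i\{Y_i-\hat\mu^Y(1,C_i)\}}{\hat\pi(S_i)}-\frac{(1-A_i)\{Y_i-\hat\mu^Y(0,C_i)\}}{1-\hat\pi(S_i)}+\hat\mu^Y(1,C_i)-\hat\mu^Y(0,C_i)\Big]
$$
and $\hat H_\mu$ is defined likewise.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let the design be invariant under permutations within strata. Suppose that on $\mathcal E$, given $T$, the adjustments are bounded Lipschitz functions of $(\bar Y_{b,c},\bar D_{b,c})_{b,c}$, with constants free of $n$ and $T$. Then $(e_n,r_n(\hat\tau_\mu-\hat\tau))$ is tight, and every limit $(e,t)$ satisfies $\mathbb E[e\mid t]=0$. In particular,*
$$
\mathbb E(e+t)^2=\mathbb Ee^2+\mathbb Et^2 .
$$

Taking $\hat\mu=0$ shows that the saturated adjustment does no harm asymptotically, relative to the unadjusted estimator.

For sparse networks the limit is explicit. Given $p\in(0,1)^{\mathcal C}$, put $p_i=p(C_i)$ and let $\mathbb E_p$ refer to independent assignments with these probabilities. Define $H_n=\mathbb E_pH$, $\tau_n=\mathbb E_pG/H_n$, and
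$$
g_i=(1-p_i)(Y_i^1-\tau_nD_i^1)+p_i(Y_i^0-\tau_nD_i^0),\qquad h_i=g_i-\frac1{n(C_i)}\sum_{j:C_j=C_i}\mathbb E_pg_j,
$$
$$
\sigma_n^2=\frac1{nH_n^2}\sum_i\frac{\mathbb E_ph_i^2}{p_i(1-p_i)},\qquad \kappa_n=\frac1{nH_n^2}\sum_{i\ne j}\mathbb E_p[\Delta_jg_i\,\Delta_ig_j].
$$

**Theorem 3.3.** *Let Assumption 1 hold and $\hat\pi(c)\to p(c)$ in probability. Suppose each subject responds to a bounded number of assignments, and each assignment affects a bounded number of subjects. If $\sigma_n^2+\kappa_n\to v$, then $\sqrt n(\hat\tau-\tau)\rightsquigarrow\mathcal N(0,v)$.*

For independent assignments, this is close to results of Chin (2018) and Li and Wager (2022). We include it to identify the bound below. The term $\sigma_n^2$ is the usual variance, which covariates reduce. The term $\kappa_n$ comes only from reciprocal influence and, for given assignment probabilities, does not depend on the cells.

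## 4 The Efficiency Bound

A constant estimator can be perfect at a single population, so efficiency must be judged over nearby populations. For an integer $1/\eta\ge2$, we obtain a random population $\mathcal P_n^\eta$ from $\mathcal P_n$ in three steps, all independent of $A$.

1. **Rounding.** Replace $Y_i(\cdot)$ by $\eta\lfloor Y_i(\cdot)/\eta+V_i\rfloor$, where the $V_i$ are independent and uniform on $[0,1)$. Outcomes now lie in $\mathcal Y=\{0,\eta,\ldots,1\}$.

2. **Free subjects.** Declare each subject *free* with probability $\eta$, independently. A free subject responds only to her own assignment. Her responses are redrawn, independently of the others given a parameter $\theta$, so that in cell $c$ and arm $b$ the pair $(D,Y)$ has law $\theta_{b,c}$ on $\{0,1\}\times\mathcal Y$.

3. **Relabeling.** Draw a uniform permutation $\varsigma$ within cells. Subject $\varsigma(i)$ takes over the role of subject $i$, both as a source and as a recipient of spillovers. Covariates stay in place.

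The $\theta_{b,c}$ are independent. Each has a fixed continuous density on the simplex, supported in a small neighborhood of the law under which $\mathbb P(D=b)=3/4$ and $Y$ is uniform and independent of $D$. The neighborhoods avoid the boundary of the simplex and ensure that $\theta_{1,c}(1,y)>\theta_{0,c}(1,y)$ and $\theta_{0,c}(0,y)>\theta_{1,c}(0,y)$ for all $y$.

A free subject is an always-taker with outcome $y$ with probability $\theta_{0,c}(1,y)$, and a never-taker with outcome $y$ with probability $\theta_{1,c}(0,y)$. Otherwise she is a complier, whose two outcomes are drawn from laws proportional to the two positive differences above. This gives the required laws and preserves Assumption 1(i).

Let $\mathbb E^\eta$ denote expectation over $\mathcal P_n^\eta$ and $A$, with $\tau$ computed in the perturbed population. Let $\ell_M(x)=\min(x^2,M)$. Infima over $\tilde\tau$ range over all functions of the data, possibly randomized. They may depend on $\mathcal P_n$, $\eta$, $M$ and the design.

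**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and suppose $r_n(\hat\tau-\tau)\rightsquigarrow e$ under $\mathcal P_n$. For every $M>0$,*
$$
\lim_{\eta\to0}\limsup_{n\to\infty}\Big|\mathbb E^\eta\ell_M\big(r_n(\hat\tau-\tau)\big)-\mathbb E\ell_M(e)\Big|=0,\tag{4.1}
$$
$$
\liminf_{\eta\to0}\liminf_{n\to\infty}\inf_{\tilde\tau}\mathbb E^\eta\ell_M\big(r_n(\tilde\tau-\tau)\big)\ \ge\ \mathbb Ee^2-3\,\mathbb E\big[e^21\{|e|>\sqrt M/4\}\big].\tag{4.2}
$$
*Letting $M\to\infty$, the efficiency bound is $\mathbb Ee^2$, and $\hat\tau$ attains it.*

We make four comments. First, convergence to some $e$ always holds along subsequences. Since an average is at most a maximum, (4.2) is also a minimax bound over the perturbed populations. By (4.1), the perturbation does not inflate the risk of $\hat\tau$.

Second, relabeling is the sense in which the network is unobserved: within a cell, a subject's label does not reveal her role. With discrete covariates and one cell for each value, relabeling changes no one's covariates. With continuous covariates, the theorem applies to every finite partition that satisfies Assumption 1, however fine. It does not say that observed network data are useless.

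Third, in the setting of Theorem 3.3 the bound is $\lim(\sigma_n^2+\kappa_n)$. It is the same for all CARs with the same limiting shares, as JLTZ found without spillovers.

Fourth, the condition $r_nK_n=o(n)$ is sharp. Take one cell and SBR with $n/2$ subjects treated. Let $\lfloor\sqrt n\rfloor$ subjects have $D_i(a)=Y_i(a)=1\{\sum_{j\ne i}a_j\ge n/2\}$, and let the rest be compliers with zero outcomes. Then $K_n\asymp\sqrt n$, $\rho_n\asymp n^{-1/2}$, and $\sqrt n(\hat\tau-\tau)\to-1$ in probability. Step 1 of the proof, which does not use the condition, shows that $\hat\tau+n^{-1/2}$ has limiting risk zero at scale $r_n=\sqrt n$. Hence (4.2) fails.

Although the bound is attained without knowing the network, its value cannot be learned from the experiment.

**Theorem 4.2.** *Take two sequences of populations with the same covariates and design, both satisfying Assumption 1. Suppose that in each arm of each cell, the empirical law of $(D_i,Y_i)$ converges weakly in probability to a nonrandom limit common to the two sequences. Then, for every $\eta$, the total variation distance between the laws of the data under the two perturbed populations tends to zero.*

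For example, under SRS a population made of repeated small groups with $\kappa_n$ bounded away from zero can be matched in this way by a population with no spillovers. This motivates a bound that is least favorable over networks.

## 5 Monotone Spillovers in Take-Up

### 5.1 A Threshold Model

Suppose now that $Y_i(a)=y_i(D_i(a))$ for numbers $y_i(0),y_i(1)\in[0,1]$, and that $D_i(a)$ is nondecreasing in every coordinate. We call such populations *monotone*. Their networks are unrestricted.

The design randomizes the treatment shares, in the spirit of Baird et al. (2018). For each stratum, draw $\Pi_s$ independently and uniformly from a closed interval $\mathcal I_s\subset(0,1)$ of length $w>0$. Then use SRS with probabilities $\Pi_{S_i}$. Write $\mathcal I=\prod_s\mathcal I_s$.

We describe aggregate behavior by a threshold model (Granovetter, 1978). Let $P$ be a law for $W=(C,Y(0),Y(1),\zeta(0),\zeta(1))$, where the cell $C$ determines the stratum $S$, the other variables lie in $[0,1]$, and $\zeta(1)\le\zeta(0)$. At shares $p\in\mathcal I$, take-up under own assignment $b$ is
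$$
d(b;p)=1\{\zeta(b)<p_S\}.
$$
Thresholds in $\{0,1\}$ give the model of JLTZ. Let $H_P(p)$ and $\tau_P(p)$ be the complier share and the LATE at $p$.

**Assumption 3.** Every cell has positive probability, $\inf_{p\in\mathcal I}H_P(p)>0$, and the law of each $\zeta(b)$ restricted to $(0,1)$ is absolutely continuous.

Let $\mathcal M_n(\delta)$ be the set of monotone populations with the following property. A uniform index $I\in[n]$ can be coupled with $W\sim P$, independently of $(\Pi,A)$, so that
$$
\mathbb P(C_I\ne C)+\sum_{b=0,1}\mathbb E\Big[|y_I(b)-Y(b)|+|D_I^b(A)-d(b;\Pi)|\Big]\le\delta.\tag{5.1}
$$
Thus subjects behave roughly as $P$ predicts, but the mechanism that produces this behavior is unspecified.

### 5.2 The Bound in Closed Form

Put $R(b;p)=Y(d(b;p))-\tau_P(p)d(b;p)$ and
$$
\sigma^2(p)=\frac1{H_P(p)^2}\,\mathbb E\left[\frac{\operatorname{Var}\{(1-p_S)R(1;p)+p_SR(0;p)\mid C\}}{p_S(1-p_S)}\right].
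$$
Expanding the variance shows that this is the bound of JLTZ with covariate $C$, minus $\mathbb E\{R(1;p)-R(0;p)\}^2/H_P(p)^2$. The subtracted term reflects that our target is a sample quantity.

As the share of her stratum rises, a subject can switch type in three ways:

- $nc$: from never-taker to complier, at $\zeta(1)$, if $\zeta(1)<\zeta(0)$;
- $ca$: from complier to always-taker, at $\zeta(0)$, if $\zeta(1)<\zeta(0)$;
- $na$: directly from never-taker to always-taker, if $\zeta(1)=\zeta(0)$.

For each kind $k$, let $f_s^k(u;t)$ be the density at $u\in(0,1)$ of the measure
$$
B\mapsto\mathbb E\big[(Y(1)-Y(0)-t)^2\,1\{S=s,\text{ a switch of kind }k\text{ occurs in }B\}\big].
$$
We take the version that is a quadratic polynomial in $t$. Define
$$
\kappa(p)=\frac1{H_P(p)^2}\sum_s\Big[(1-p_s)^2f_s^{nc}+p_s^2f_s^{ca}+f_s^{na}\Big]\big(p_s;\tau_P(p)\big).
$$

**Theorem 5.1.** *Under Assumption 3 and the design of Section 5.1,*
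$$
\begin{aligned}
&\lim_{M\to\infty}\lim_{\delta\to0}\liminf_{n\to\infty}\ \inf_{\tilde\tau}\sup_{\mathcal M_n(\delta)}\mathbb E\,\ell_M\big(\sqrt n(\tilde\tau-\tau)\big)\\
&\quad=\lim_{M\to\infty}\lim_{\delta\to0}\limsup_{n\to\infty}\ \sup_{\mathcal M_n(\delta)}\mathbb E\,\ell_M\big(\sqrt n(\hat\tau-\tau)\big)=\mathbb E\big[\sigma^2(\Pi)+\kappa(\Pi)\big].
\end{aligned}
$$

To read the formula, take one stratum and only direct switches. Then $H_P^2\kappa$ is a product of two factors. One is the slope of take-up with respect to the share of others encouraged. The other is the mean squared difference between the marginal subjects' effects and the LATE.

The additional term vanishes if effects are constant or if $P$ has no spillovers. In those cases the no-spillover bound holds uniformly over the shrinking neighborhood. The least favorable populations in the proof consist of small groups of similar subjects who follow one another.

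### 5.3 Practical Recommendation

Within our assumptions, a researcher who does not observe the network has no first-order efficiency reason to abandon the saturated regression adjustment. Precision calculations, however, should allow for $\kappa$. By Theorem 4.2 this needs outside information, and Theorem 5.1 identifies what information suffices for mean squared error in the monotone case. Our results concern point estimation with a fixed number of cells. They do not provide confidence intervals or cover the LATE averaged over assignments.

## Appendix A. Minimax Optimality under Full Compliance

Suppose $D_i(a)=a_i$, so that $\tau$ is the average direct effect. We may then make every free subject a complier, with $\theta_{b,c}$ a law on $\{b\}\times\mathcal Y$ near the uniform law. The proof of Theorem 4.1 is unchanged.

**Corollary A.1.** *Fix covariates and designs satisfying Assumption 1(ii)–(iii). Let $\mathcal K_n$ be any class of full-compliance populations that contains every realization of these perturbations of its members. Suppose $K_n\le k_n=o(n)$ on $\mathcal K_n$, and put $r_n=\sqrt{n/(1+k_n)}$. Then*
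$$
\lim_{M\to\infty}\limsup_n\inf_{\tilde\tau}\sup_{\mathcal K_n}\mathbb E\ell_M(r_n(\tilde\tau-\tau))=\lim_{M\to\infty}\limsup_n\sup_{\mathcal K_n}\mathbb E\ell_M(r_n(\hat\tau-\tau)).
$$

*Proof.* The left side is at most the right side. Conversely, fix $M_0$. Choose populations along a subsequence that attain the right-hand $\limsup$ at $M_0$ and satisfy $e_n\rightsquigarrow e$. By (4.2), the left side is at least $\mathbb Ee^2\ge\mathbb E\ell_{M_0}(e)$. Let $M_0\to\infty$. ∎

For example, the class with $\max_id_i\le d_n$, where $d_n=o(n)$, satisfies these conditions, with or without monotonicity.

## Appendix B. Proofs of Theorems 3.1–3.3

Write $U_i(p)=(A_i-p_i)/\{p_i(1-p_i)\}$ and $\hat\pi_i=\hat\pi(C_i)$. On $\mathcal E$, direct calculation gives
$$
\hat G-G=\frac1n\sum_iU_i(\hat\pi)g_i^Y,\qquad g_i^Y=(1-\hat\pi_i)Y_i^1+\hat\pi_iY_i^0,\qquad\sum_{i:C_i=c}U_i(\hat\pi)=0.\tag{B.1}
$$
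The same holds for $\hat H-H$ with $D$ in place of $Y$. Assumption 1(i) gives $|G|\le H$, so $|\tau|\le1$. When $\hat H\ne0$,
$$
\hat\tau-\tau=\{(\hat G-G)-\tau(\hat H-H)\}/\hat H.\tag{B.2}
$$

Define
$$
\operatorname{dist}(a,a')=\frac1n\sum_i\Big[|a_i-a_i'|+\sum_b\big(|D_i^b(a)-D_i^b(a')|+|Y_i^b(a)-Y_i^b(a')|\big)\Big].
$$
Call a function $F$ of the assignment an *aggregate* if it vanishes off $\mathcal E$ and, for some $\Lambda$ free of $n$,
$$
|F|\le\Lambda,\qquad |F(a)-F(a')|\le\Lambda\operatorname{dist}(a,a')\quad\text{whenever }T(a)=T(a').
$$
After multiplication by $1_{\mathcal E}$, the following are aggregates: $G$, $H$, and the mean in any arm of any cell of a fixed Lipschitz function of $(D_i,Y_i)$. Bounded Lipschitz functions of finitely many aggregates also give aggregates. These functions may depend arbitrarily on $T$, provided their constants do not. Lemma E.1 states that every aggregate satisfies
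$$
|\mathbb E[(\hat G-G)F]|+|\mathbb E[(\hat H-H)F]|=O((1+K_n)/n).\tag{B.3}
$$

**Proof of Theorem 3.1.** Apply (B.3) with $F=(\hat G-G)1_{\mathcal E}$ and with $F=(\hat H-H)1_{\mathcal E}$. The second claim follows from (B.2) and Assumption 1(iv). ∎

For later use, put $F_1=1_{\mathcal E}/\max(H,\epsilon_0)$, $F_2=GF_1^2$, and
$$
e_n^*=r_n\{(\hat G-G)F_1-(\hat H-H)F_2\}.
$$
Assumption 2 implies $r_n=O(\sqrt n)$, so $r_n(1+K_n)/n\to0$. Together with (B.2) and (B.3), this gives
$$
e_n-e_n^*=o_p(1),\qquad\sup_n\mathbb Ee_n^{*2}<\infty,\qquad\mathbb E[e_n^*F]\to0\ \text{ for every aggregate }F.\tag{B.4}
$$

**Proof of Theorem 3.2.** If $s$ denotes the stratum containing $c$, then on $\mathcal E$
$$
\hat G_\mu-\hat G=\sum_c\frac{n(c)}n\{\hat\pi(c)-\hat\pi(s)\}\left[\frac{\bar Y_{1,c}-\hat\mu^Y(1,c)}{\hat\pi(s)}+\frac{\bar Y_{0,c}-\hat\mu^Y(0,c)}{1-\hat\pi(s)}\right],
$$
and likewise for $\hat H_\mu-\hat H$. Given the stratum counts, the cell counts are hypergeometric. Hence $B_n=\sqrt n\max_c|\hat\pi(c)-\hat\pi(s)|=O_p(1)$. It follows that $r_n(\hat\tau_\mu-\hat\tau)=t_n+o_p(1)$, where
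$$
t_n=r_n\{(\hat G_\mu-\hat G)F_1-(\hat H_\mu-\hat H)F_2\}=O_p(1).
$$
For bounded Lipschitz $\psi$ and fixed $B$, the function $\psi(t_n)1\{B_n\le B\}1_{\mathcal E}$ is an aggregate, because $B_n$ depends only on $T$. Apply (B.4) and let $B\to\infty$, using the uniform integrability of $e_n^*$. This gives $\mathbb E[e\psi(t)]=0$ for all such $\psi$, and so $\mathbb E[e\mid t]=0$. ∎

**Proof of Theorem 3.3.** By conditioning on $T$, it suffices to treat deterministic counts with $\hat\pi\to p$.

Draw $A^\circ$ with independent coordinates and probabilities $\hat\pi_i$. In each cell, flip uniformly chosen coordinates from the overrepresented arm until the count is $n_1(c)$. The result has the law of $A$, and $O_p(\sqrt n)$ coordinates are flipped. Since degrees are bounded, $G-\mathbb E_pG=o_p(1)$ and $H-H_n=o_p(1)$. Thus $\liminf H_n\ge\epsilon_0$ and $\tau-\tau_n=o_p(1)$.

The quantities $H_n$, $\tau_n$, $\sigma_n^2$ and $\kappa_n$ are locally Lipschitz in $p$, uniformly in $n$, so we may evaluate them at $\hat\pi$. Let $Z=\sum_iU_i(\hat\pi)h_i$, viewed as a function of the assignment with $\hat\pi$ fixed. By (B.1), (B.2) and Theorem 3.1,
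$$
\sqrt n(\hat\tau-\tau)=Z(A)/(\sqrt nH_n)+o_p(1).
$$

By Lemma E.3, $Z(A^\circ)$ has mean zero and variance $nH_n^2(\sigma_n^2+\kappa_n)$. A sum of $n$ uniformly bounded variables with a dependency graph of bounded degree is asymptotically normal when its variance is of order $n$ (Baldi and Rinott, 1989). Hence $Z(A^\circ)/(\sqrt nH_n)\rightsquigarrow\mathcal N(0,v)$. If $v=0$, this follows from Chebyshev's inequality instead.

It remains to show that $Z(A)-Z(A^\circ)=o_p(\sqrt n)$. Only $O_p(1)$ summands of $Z$ involve two or more flipped coordinates. Therefore
$$
Z(A)-Z(A^\circ)=\sum_{j\text{ flipped}}\pm\Delta_jZ(A^\circ)+O_p(1),
$$
with a common sign in each cell. Under independent assignment,
$$
\mathbb E\Delta_jZ=\mathbb E[U_jZ]=\mathbb Eh_j/\{\hat\pi_j(1-\hat\pi_j)\},
$$
which sums to zero over a cell. The variables $\Delta_jZ(A^\circ)$ are bounded and locally dependent, and each is independent of $A_j^\circ$. Their average over either arm of a cell is thus $O_p(n^{-1/2})$. The flipped coordinates are a simple random sample of size $O_p(\sqrt n)$ from one arm, so the displayed sum is $O_p(n^{1/4})$. ∎

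## Appendix C. Proofs of Theorems 4.1 and 4.2

We first reduce the data to a table. By Assumption 1(iii), $(A_{\varsigma(i)})_i$ has the law of $A$ and is independent of $\varsigma$. We may therefore work with the original labels and apply $\varsigma$ to the observations afterwards.

Let $N=(N_{b,c})$ count the observed values of $(D,Y)$ in each arm of each cell. Given everything except $\varsigma$, the data are a uniformly random arrangement of $N$ within cells. Hence any estimator is a function of $N$ and independent randomization, and $\hat\tau$ is a function of $N$.

Below, primes denote quantities after rounding and redrawing. Unprimed quantities refer to $\mathcal P_n$ at the same assignment.

**Step 1: the perturbation has little effect on the error.** Given $(A,\theta)$, the variables $g_i^{Y\prime}$ are independent. Rounding is unbiased, so their means are $(1-\eta)g_i^Y+\eta\gamma(C_i)$ for some cell constants $\gamma(c)$. Their variances are at most $\eta+\eta^2$. By (B.1) the cell constants cancel. Thus on $\mathcal E$,
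$$
\hat G'-G'=(1-\eta)(\hat G-G)+\text{a term with second moment }O(\eta/n).
$$
The same holds for $\hat H'-H'$. Also $\mathbb E|G'-G|+\mathbb E|H'-H|=O(\eta)$. Using (B.2), $r_n\rho_n=O(1)$ and Assumption 1(iv), we obtain
$$
\lim_{\eta\to0}\limsup_n\mathbb P(|e_n'-e_n^*|>x)=0\quad\text{for every }x>0.\tag{C.1}
$$
Since $\ell_M$ is bounded and Lipschitz, this proves (4.1).

**Step 2: the table reveals only aggregates.** Fix $\eta$ and $\varepsilon>0$. For $y\in\mathcal Y$, define
$$
\xi_{b,c}(d,y)=\frac1{n_b(c)}\sum_{i:C_i=c,\,A_i=b}1\{D_i=d\}\,(1-|Y_i-y|/\eta)_+ .
$$
This is the expected frequency of $(d,y)$ after rounding, given $A$. Each coordinate of $\xi1_{\mathcal E}$ is an aggregate.

Let $v_{b,c}$ be the table of the subjects who are not free, and let $k_{b,c}$ be the number of free subjects, in arm $b$ of cell $c$. By Chebyshev's inequality given $A$,
$$
v_{b,c}/n_b(c)=(1-\eta)\xi_{b,c}+o_p(1),\qquad k_{b,c}/n_b(c)=\eta+o_p(1).\tag{C.2}
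$$
Condition on $A$, the rounding variables and the set of free subjects, but not on $\theta$. The $N_{b,c}$ are then independent. Each is $v_{b,c}$ plus a mixed multinomial vector with $k_{b,c}$ trials, as in Lemma E.2.

Choose a finite Lipschitz partition of unity $\{w_l\}$ on the product of simplices containing $\xi$, with $w_l$ supported within distance $\alpha$ of a point $\xi^l$ of that product. Draw an auxiliary index $L$ with $\mathbb P(L=l\mid A)=w_l(\xi)$, independently of the perturbation. Put
$$
v^l_{b,c}=\lfloor(1-\eta)n_b(c)\xi^l_{b,c}\rfloor,\qquad k^l_{b,c}=n_b(c)-\|v^l_{b,c}\|_1,
$$
where the floor is taken coordinatewise.

Take $\alpha$ small, depending on $\eta$ and $\varepsilon$ but not on $n$. By (C.2) and Lemma E.2, replacing $(v,k)$ by $(v^L,k^L)$ changes the conditional law of $N$ by at most $\varepsilon$ in total variation, with probability tending to one. Maximal coupling gives a table $\tilde N$ such that $\mathbb P(\tilde N\ne N)\le\varepsilon+o(1)$, and whose law given $(A,L)$ depends only on $(T,L)$.

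**Step 3: the error cannot be predicted.** Take any sequence of estimators $\tilde\tau$. Let $t_n$ be $r_n(\tilde\tau-\hat\tau)$, with both estimators computed from $\tilde N$. By (C.1),
$$
\mathbb E^\eta\ell_M(r_n(\tilde\tau-\tau))\ge\mathbb E\ell_M(e_n^*+t_n)-M\varepsilon-b_{n,\eta},\tag{C.3}
$$
where $b_{n,\eta}$ does not depend on the estimator and $\lim_{\eta\to0}\limsup_nb_{n,\eta}=0$.

For any bounded $\psi$, Step 2 gives
$$
\mathbb E[\psi(t_n)\mid A]=\sum_lw_l(\xi)\psi_n(T,l),\qquad|\psi_n|\le\sup|\psi|.
$$
Multiplied by $1_{\mathcal E}$, this is an aggregate. Hence $\mathbb E[e_n^*\psi(t_n)]\to0$ by (B.4).

Pass to a subsequence that attains $\liminf_n\mathbb E\ell_M(e_n^*+t_n)$ and along which $(e_n^*,t_n)\rightsquigarrow(e,t)$ in $\mathbb R\times[-\infty,\infty]$. Uniform integrability gives $\mathbb E[e\mid t]=0$. The $\liminf$ equals $\mathbb E\ell_M(e+t)$, with $\ell_M(\pm\infty)=M$.

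**Step 4: removing the truncation.** Let $x=\sqrt M/2$. If $|t|>x$, then $\ell_M(e+t)\ge e^21\{|e|\le x/2\}$. If $|t|\le x$, then $\ell_M(e+t)\ge(e^2+2et)1\{|e|\le x\}$. Since $\mathbb E[e\mid t]=0$,
$$
\mathbb E[et1\{|t|\le x,|e|\le x\}]=-\mathbb E[et1\{|t|\le x,|e|>x\}]\ge-\mathbb E[e^21\{|e|>x\}].
$$
Therefore $\mathbb E\ell_M(e+t)\ge\mathbb Ee^2-3\mathbb E[e^21\{|e|>x/2\}]$. This bound involves only the law of $e$. Insert it in (C.3), and let $\varepsilon\to0$ and then $\eta\to0$ to obtain (4.2). Finally, $\mathbb Ee^2<\infty$ by (B.4) and Fatou's lemma. ∎

**Proof of Theorem 4.2.** Use the same $A$ for both populations. By assumption, $\xi$ has the same constant limit in probability under both. By (C.2) and Lemma E.2, the total variation distance between the two conditional laws of $N$ tends to zero in probability. The same then holds for the unconditional laws. In both cases the data are generated from $N$ by the same random arrangement. ∎

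## Appendix D. Proof of Theorem 5.1

### D.1 Upper Bound

Fix $M$. By a diagonal argument, it suffices to bound the limiting risk of $\hat\tau$ along populations in $\mathcal M_n(\delta_n)$ with $\delta_n\to0$. By (5.1),
$$
n(c)/n\to P(C=c),\qquad H-H_P(\Pi)=o_p(1),\qquad\tau-\tau_P(\Pi)=o_p(1).
$$
In particular, Assumption 1 holds. Write $\Pi_i=\Pi_{S_i}$.

**Step 1: influences as jumps.** Generate $A_j=1\{\omega_j\le\Pi_j\}$ from independent uniform variables $\omega_j$. Let $\Pi^{s,u}$ be $\Pi$ with coordinate $s$ replaced by $u$, and let $A^{s,u}$ be the corresponding assignment. If $S_j=s$, then for any $\phi\ge0$,
$$
\mathbb E\phi(\Pi,A_{-j})=w^{-1}\mathbb E\big[1\{\omega_j\in\mathcal I_s\}\,\phi(\Pi^{s,\omega_j},A^{s,\omega_j}_{-j})\big],\tag{D.1}
$$
because $\omega_j$ is independent of $(\Pi,\omega_{-j})$. This is an integrated form of the Margulis–Russo formula (Russo, 1981).

The quantity $\Delta_jD_i^b(A^{s,\omega_j})$ is the jump at $\omega_j$ of the path $u\mapsto D_i^b(A^{s,u})$. That path is binary and nondecreasing, so it jumps at most once. Summing (D.1) over $j$ gives $K_n\le4|\mathcal S|/w$. Theorem 3.1 then gives $\hat H-H=O_p(n^{-1/2})$.

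**Step 2: linearization.** Let $\mu_b(c;p)=\mathbb E[R(b;p)\mid C=c]$ and
$$
R_i^b=Y_i^b-\tau_P(\Pi)D_i^b-\mu_b(C_i;\Pi).
$$
Since cell constants cancel, on $\mathcal E$
$$
(\hat G-G)-\tau_P(\Pi)(\hat H-H)=\frac1n\sum_i\Big[\Big(\frac{A_i}{\hat\pi_i}-1\Big)R_i^1-\Big(\frac{1-A_i}{1-\hat\pi_i}-1\Big)R_i^0\Big].
$$
Put $\bar R_i^b=\mathbb E[R(b;\Pi)-\mu_b(C;\Pi)\mid I=i,\Pi]$. By (5.1),
$$
\mathbb E|R_I^b-\bar R_I^b|=O(\delta_n),\qquad\frac1n\sum_{i:C_i=c}\bar R_i^b=O(\delta_n).
$$
Chebyshev's inequality given $\Pi$ now yields $n^{-1}\sum_{i:C_i=c}1\{A_i=b\}R_i^b=o_p(1)$. Because $\hat\pi_i-\Pi_i=O_p(n^{-1/2})$, replacing $\hat\pi_i$ by $\Pi_i$ above costs $o_p(n^{-1/2})$. By (B.2), $\sqrt n(\hat\tau-\tau)=Z_n+o_p(1)$, where
$$
Z_n=\frac1{\sqrt nH_P(\Pi)}\sum_iU_i(\Pi)h_i,\qquad h_i=(1-\Pi_i)R_i^1+\Pi_iR_i^0 .
$$

Let $\chi:\mathcal I\to[0,1]$ be continuous and zero on the boundary of $\mathcal I$. Apply Lemma E.3 given $\Pi$. Using (5.1) for the diagonal terms and $2xy\le x^2+y^2$ for the others, we obtain
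$$
\mathbb E[\chi(\Pi)Z_n^2]\le\mathbb E[\chi\sigma^2(\Pi)]+o(1)+\frac1n\sum_{i\ne j}\mathbb E\Big[\frac{\chi(\Pi)}{H_P(\Pi)^2}(\Delta_jh_i)^2\Big].\tag{D.2}
$$

**Step 3: the last term.** With $x_i=y_i(1)-y_i(0)$,
$$
\Delta_jh_i=\{x_i-\tau_P(\Pi)\}\{(1-\Pi_i)\Delta_jD_i^1+\Pi_i\Delta_jD_i^0\}.
$$
Let $z_i^s(b)\in\mathcal I_s$ be the jump location of $u\mapsto D_i^b(A^{s,u})$. Use the left endpoint if this path is identically one on $\mathcal I_s$, and the right endpoint if it is identically zero.

Put $\Gamma(p,x)=\chi(p)\{x-\tau_P(p)\}^2/H_P(p)^2$ and
$$
\Phi_s(u_1,u_0,x,s',p)=\begin{cases}(1-p^{s,u_1}_{s'})^2\,\Gamma(p^{s,u_1},x)+(p^{s,u_0}_{s'})^2\,\Gamma(p^{s,u_0},x),&u_1\ne u_0,\\ \Gamma(p^{s,u_0},x),&u_1=u_0.\end{cases}
$$
Endpoints contribute zero because of $\chi$. By (D.1), the last term of (D.2) equals
$$
w^{-1}\sum_s\mathbb E\,\Phi_s\big(z_I^s(1),z_I^s(0),x_I,S_I,\Pi\big).\tag{D.3}
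$$

Define $z^s(b)$ in the same way from the path $u\mapsto d(b;\Pi^{s,u})$. It is $\zeta(b)$ clipped to $\mathcal I_s$ if $S=s$, and an endpoint otherwise. The $L^1$ distance between two such paths is the distance between their jump locations. Hence
$$
\mathbb E|z_I^s(b)-z^s(b)|=w\,\mathbb E|D_I^b-d(b;\Pi)|\le w\delta_n.
$$
The function $\Phi_s$ is bounded. It is upper semicontinuous because $(1-u)^2+u^2\le1$ on $[0,1]$. By the portmanteau theorem, the $\limsup$ of (D.3) is at most
$$
w^{-1}\sum_s\mathbb E\,\Phi_s\big(z^s(1),z^s(0),Y(1)-Y(0),S,\Pi\big)=\mathbb E[\chi\kappa(\Pi)].
$$
Finally, $\mathbb E\ell_M(Z_n)\le\mathbb E[\chi(\Pi)Z_n^2]+M\,\mathbb E[1-\chi(\Pi)]$. Letting $\chi$ increase to one on the interior of $\mathcal I$ bounds the limiting risk by $\mathbb E[\sigma^2(\Pi)+\kappa(\Pi)]$.

### D.2 Lower Bound

**Step 1: a population of small groups.** Fix $m\ge3$. Round $Y(b)$ down to a multiple $Y_m(b)$ of $1/m$. Set $k(b)=\lceil(m-1)\zeta(b)\rceil$ if $\zeta(b)<1$, and $k(b)=m$ if $\zeta(b)=1$. The type $(C,Y_m(0),Y_m(1),k(0),k(1))$ takes finitely many values.

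For a type of probability $q$, create $\lfloor nq/m\rfloor$ groups, each with $m$ subjects of that type. Make the remaining $O(1)$ subjects never-takers. In a group $\mathcal G$, let $y_i(b)=Y_m(b)$ and
$$
D_i^b(a)=1\Big\{\sum_{j\in\mathcal G\setminus\{i\}}a_j\ge k(b)\Big\}.
$$
This population is monotone.

Couple $I$ with $W$ through their types, up to an event of probability $O(1/n)$. Given $\Pi=p$, the values $D_I^b$ and $d(b;p)$ can differ only if the treated share of the subject's peers is at least $|\zeta(b)-p_S|$ away from $p_S$. By Assumption 3, this has probability tending to zero as $m\to\infty$, uniformly on $\mathcal I$. Thus, for any $\delta>0$ and all large $m$, the population is in $\mathcal M_n(\delta/2)$ for large $n$.

**Step 2: its variance.** Apply Theorem 3.3 given $\Pi=p$. It yields
$$
\sqrt n(\hat\tau-\tau)\rightsquigarrow e^{(m)}=\{\sigma_{(m)}^2(\Pi)+\kappa_{(m)}(\Pi)\}^{1/2}Z,
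$$
where $Z$ is standard normal and independent of $\Pi$. The subscript $(m)$ denotes the limit as $n\to\infty$ of the corresponding quantity in that theorem. By Step 1, $H_{(m)}\to H_P$, $\tau_{(m)}\to\tau_P$ and $\sigma^2_{(m)}\to\sigma^2$ uniformly on $\mathcal I$.

For $i$ and $j$ in the same group, influence is exactly reciprocal:
$$
\Delta_jD_i^b=\Delta_iD_j^b=1\Big\{\sum_{l\in\mathcal G\setminus\{i,j\}}A_l=k(b)-1\Big\}.
$$
Let $\beta_k(u)=(m-1)\mathbb P\{\mathrm{Bin}(m-2,u)=k-1\}$. This is a probability density on $(0,1)$ for $1\le k\le m-1$, and it is zero for $k\in\{0,m\}$. Then
$$
H_{(m)}^2\kappa_{(m)}(p)=\mathbb E\big[\{Y_m(1)-Y_m(0)-\tau_{(m)}(p)\}^2\,\Omega(p_S)\big],
$$
where
$$
\Omega(u)=\begin{cases}(1-u)^2\beta_{k(1)}(u)+u^2\beta_{k(0)}(u),&k(1)\ne k(0),\\ \beta_{k(0)}(u),&k(1)=k(0).\end{cases}
$$

Each $\beta_k$ integrates to at most one. So, at a cost of $o(1)$ in $L^1(\mathcal I)$, we may replace the squared factor by $\{Y(1)-Y(0)-\tau_P(p)\}^2$ and the event $k(1)=k(0)$ by $\zeta(1)=\zeta(0)$. After expanding the square, each remaining term is a bounded function of $p$ times
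$$
\sum_{k=1}^{m-1}\beta_k(p_s)\int_{(k-1)/(m-1)}^{k/(m-1)}f(u)\,du
$$
for an integrable $f$. This is the Kantorovich polynomial of $f$, which converges to $f$ in $L^1(0,1)$ for every integrable $f$ (Lorentz, 1953, Section 2.1). Hence $\kappa_{(m)}\to\kappa$ in $L^1(\mathcal I)$. Consequently $e^{(m)}$ converges in $L^2$ to
$$
e=\{\sigma^2(\Pi)+\kappa(\Pi)\}^{1/2}Z.
$$

**Step 3: applying Theorem 4.1.** For fixed large $m$, the population satisfies Assumptions 1 and 2 with $r_n=\sqrt n$, since $K_n\le4m$. Its perturbations are monotone. For small $\eta$, they belong to $\mathcal M_n(\delta)$ with probability tending to one.

By (4.2), the $\liminf$ of the minimax risk over $\mathcal M_n(\delta)$ is therefore at least
$$
\mathbb E(e^{(m)})^2-3\,\mathbb E\big[(e^{(m)})^21\{|e^{(m)}|>\sqrt M/4\}\big].
$$
Letting $m\to\infty$ gives the lower bound $\mathbb Ee^2-3\mathbb E[e^21\{|e|\ge\sqrt M/4\}]$ for every $\delta>0$. As $M\to\infty$, this tends to $\mathbb E[\sigma^2(\Pi)+\kappa(\Pi)]$. ∎

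## Appendix E. Technical Lemmas

**Lemma E.1.** *Under Assumption 1(ii)–(iii), every aggregate satisfies (B.3). The implied constant depends only on $\epsilon_0$ and $\Lambda$.*

*Proof.* Condition on a value of $T$ in $\mathcal E$, and fix a cell $c$. Choose a treated subject $I$ and a control subject $J$ uniformly from the cell. By (B.1), the cell's contribution to $\mathbb E[(\hat G-G)F]$ is $n(c)/n$ times
$$
\mathbb E[\{g^Y_I(A)-g^Y_J(A)\}F(A)].
$$
Let $A^*$ swap the assignments of $I$ and $J$. Then $(A^*,J,I)$ has the same law as $(A,I,J)$. The last expression therefore equals
$$
\mathbb E[g_I^Y(A)F(A)-g_I^Y(A^*)F(A^*)].
$$
Since $g_I^Y\in[0,1]$ does not depend on coordinate $I$, its absolute value is at most
$$
\Lambda\,\mathbb E|\Delta_Jg_I^Y(A)|+\Lambda\,\mathbb E\operatorname{dist}(A,A^*).
$$

The first expectation is at most $n\,\mathbb E[K(A)\mid T]/\{n_1(c)n_0(c)\}$.

In the second, subjects $I$ and $J$ contribute at most $10/n$. For the other subjects, pass from $A$ to $A^*$ through the assignment in which both $I$ and $J$ are controls. The two changes are differences $\Delta_I$ at $A$ and $\Delta_J$ at $A^*$. In each case the flipped coordinate is uniform among the treated subjects of the cell. Thus
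$$
\mathbb E\operatorname{dist}(A,A^*)\le10/n+2\,\mathbb E[K(A)\mid T]/n_1(c).
$$

Use $n_b(c)\ge\epsilon_0^2n$, sum over cells, and average over $T$. The proof for $\hat H-H$ is identical. ∎

**Lemma E.2.** *Let $\theta$ have a continuous density on a finite-dimensional simplex, vanishing near the boundary. Let $Q_k$ be the marginal law of a multinomial vector with $k$ trials and probabilities $\theta$. For every $\varepsilon>0$ there are $\alpha>0$ and $k_0$ such that*
$$
\|(v+Q_k)-(v'+Q_{k'})\|_{TV}\le\varepsilon
$$
*whenever $k\ge k_0$ and the nonnegative integer vectors $v,v'$ satisfy $\|v\|_1+k=\|v'\|_1+k'$ and $\|v-v'\|_1\le\alpha k$.*

*Proof.* Let $\varphi$ be the density relative to the uniform law, extended by zero to the hyperplane containing the simplex. It is bounded and uniformly continuous. Let $\Sigma_k$ be the set of nonnegative integer vectors with sum $k$.

Under a uniform prior, the counts are uniform on $\Sigma_k$, and the posterior given counts $x$ is Dirichlet with parameter $x+1$. Hence
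$$
Q_k(x)=\frac{\mathbb E\varphi(\mathrm{Dir}(x+1))}{|\Sigma_k|}=\frac{\varphi(x/k)+o(1)}{|\Sigma_k|}.
$$
The error is uniform in $x$, because this Dirichlet vector is within $O(k^{-1/2})$ of $x/k$ in $L^2$. For integer vectors with sum $k$ outside $\Sigma_k$, both $Q_k(x)$ and $\varphi(x/k)$ vanish.

Since $|k-k'|\le\alpha k$, we have $|\Sigma_{k'}|/|\Sigma_k|=1+O(\alpha)$. For $z$ in the support of either shifted law, $(z-v)/k$ and $(z-v')/k'$ differ by $O(\alpha)$. There are at most $|\Sigma_k|+|\Sigma_{k'}|$ such points. Summing the differences of the probabilities and using uniform continuity proves the claim. ∎

The last lemma is the discrete Skorokhod isometry; see Privault (2008).

**Lemma E.3.** *If the $A_i$ are independent with means $p_i$, and $h_i$ does not depend on $A_i$, then $\sum_iU_i(p)h_i$ has mean zero and*
$$
\mathbb E\Big(\sum_iU_i(p)h_i\Big)^2=\sum_i\frac{\mathbb Eh_i^2}{p_i(1-p_i)}+\sum_{i\ne j}\mathbb E[\Delta_jh_i\,\Delta_ih_j].
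$$

*Proof.* Independence gives the mean and the diagonal terms. For any $f$, we have $\mathbb E[U_if]=\mathbb E\Delta_if$. Applying this twice for $i\ne j$ gives
$$
\mathbb E[U_iU_jh_ih_j]=\mathbb E[\Delta_j\Delta_i(h_ih_j)]=\mathbb E[\Delta_jh_i\,\Delta_ih_j].\qquad∎
$$
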